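# Exact Mismatch Tolerance of Lyapunov-Triggered Adaptive Robust Control of Manipulators with Scalar Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent scheme robustifies feedback linearization without uncertainty bounds, by raising a switching gain at a constant rate whenever a nominal Lyapunov function fails to decrease. We determine how much model mismatch this scheme tolerates. We consider scalar PD gains, a Lyapunov function that weights all joints equally, a relative inertia error of norm at most $\alpha<1$, and bounded remaining mismatch. We give a closed-form threshold $\alpha_*$ such that all solutions are bounded if $\alpha<\alpha_*$, while with two or more joints some model makes the error diverge if $\alpha>\alpha_*$. At critical damping the best threshold is $\sqrt3/2$. For some Lyapunov functions, the adaptive term destabilizes a loop that is bounded without it. Below the threshold the error can settle on a circle, contrary to the convergence result stated for the scheme. Finally, for two or more joints, we find the infimal exponential growth rate of the gain that allows every $\alpha<1$ to be tolerated.

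## I. Introduction

Accurate trajectory tracking of manipulators is commonly obtained by feedback linearization, in which a model cancels the nonlinear dynamics and a PD law stabilizes what remains. When the model is inexact, a switching term designed by Lyapunov's method is added [2], [3]. This design copes with every relative inertia error $\|I-M^{-1}\widehat M\|\le\alpha<1$, but its gain is computed from bounds on the mismatch. Such bounds are rarely available for learned models.

Several approaches avoid them. The gain can be adapted at a rate that grows with the error [4]–[7]. It can also be read from the variance of a Gaussian process, if the trajectory is assumed to remain in a compact set [8].

Here we study the simpler rule of Abdelwahab, Giacomuzzo, Dalla Libera and Carli [1]. Their gain grows at a constant rate while the nominal Lyapunov function $V$ is not decreasing and the state is outside a boundary layer. Their analysis assumes that $V$ already decreases outside a compact set when the robust term is switched off. This restricts the unknown mismatch implicitly, and leaves open which part of the classical range $\alpha<1$ the rule covers.

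Our main contribution is to answer this question for scalar gains $k_p,k_d$, a function $V$ that weights all joints equally, and bounded remaining mismatch. The upper bounds below hold for any number of joints, and the matching examples need at least two.

- **Tolerance.** The scheme has an explicit threshold $\alpha_*<1$, which is independent of the adaptation rate and of the boundary layer. It can be strictly smaller than the threshold of plain feedback linearization.
- **Residual error.** Below the threshold we bound the limit of $V$. With exact inertia and a thin boundary layer, the worst case of the basic rule is given exactly by the $H_\infty$ gain of the loop without the robust term. The examples also refute Proposition 5 of [1].
- **Necessary growth.** No robust term bounded by $C\exp(\sigma t)$, with $C$ independent of the initial state, tolerates every $\alpha<1$ if $\sigma<k_p/(k_d+2\sqrt{k_p})$. For every $\sigma$ above this value, a multiplicative version of the rule with a suitable $V$ does.

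The linear part of the analysis is classical. Small-gain arguments for computed torque appear in [9]. The relations between complex stability radii, quadratic stability and real perturbations are developed in [10]–[12]. Our storage function is of the Lur'e–Postnikov type used in Popov's criterion [13]. For nonlinear loops these tools generally give only sufficient conditions. What we add is that they can be made exact for this adaptive loop. To the best of our knowledge, neither the thresholds for this loop nor its worst-case error were known.

Section II states the problem. Section III determines the tolerance, Section IV treats the residual error, and Section V considers faster updating laws. Section VI evaluates the formulas, and Section VII concludes.

## II. Problem Formulation

Consider a Lagrangian system
$$M(q)\ddot q+n(q,\dot q)=\tau,\qquad q\in\mathbb R^N,$$
where $M(q)$ is positive definite and $n$ collects the Coriolis and gravity terms. Given a reference $q_d$, let $e=q_d-q$ and $\xi=(e,\dot e)$. With a model $\widehat M,\widehat n$ and gains $k_p,k_d>0$, the control is
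$$\tau=\widehat M(q)(\ddot q_d+u)+\widehat n(q,\dot q),\qquad u=k_pe+k_d\dot e+w, \tag{1}$$
where $w$ is the robust term. Setting $B=M^{-1}\widehat M$ and $d=(I-B)\ddot q_d-M^{-1}(\widehat n-n)$, we obtain
$$\ddot e=-u+\eta,\qquad \eta=(I-B)u+d. \tag{2}$$

**Assumption 1.** The functions $M,n,\widehat M,\widehat n,\ddot q_d$ are continuous, and $M^{-1}$, $\widehat n-n$ and $\ddot q_d$ are bounded. Moreover, $\|I-B(q)\|\le\alpha<1$ for all $q$.

This is the first assumption of [1], with $\alpha=1$ excluded. It gives $\|d\|\le\bar d$ for some $\bar d$. The controller knows neither $\alpha$ nor $\bar d$.

Let $V=\xi^TQ\xi$ be a Lyapunov function of $\ddot e+k_d\dot e+k_pe=0$, with derivative $-\xi^TP\xi$ and $P>0$. Let $z=[0\ \ I]\,Q\xi$. Along (2),
$$\dot V=-\xi^TP\xi+2z^T(\eta-w). \tag{3}$$
The scheme of [1] is
$$w=\frac{\rho\,z}{\max\{\|z\|,\epsilon\}}, \tag{4}$$
$$\dot\rho=\begin{cases}k_\rho&\text{if }\dot V\ge-\epsilon_1\text{ and }\|z\|\ge\epsilon,\\0&\text{otherwise,}\end{cases} \tag{5}$$
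with $k_\rho,\epsilon>0$ and $\rho(0)\ge0$. The basic law has $\epsilon_1=0$, and the modified law has $\epsilon_1>0$.

Solutions are locally absolutely continuous. When both conditions in (5) hold and one is an equality, we allow $\dot\rho$ to take any value between the two branches, so Filippov solutions are included. Solutions exist for all $t\ge0$, because $\rho$ is bounded on bounded intervals and (2) grows linearly in $\xi$.

We call $Q$ *isotropic* if its four blocks are multiples of the identity, as happens for $P=I$. We assume this throughout, except in Proposition 10. After rescaling $Q$, $\epsilon$ and $\epsilon_1$ by a common factor,
$$z=\dot e+\lambda e,\qquad V=\|z\|^2+\nu\|e\|^2,\qquad\nu>0 .$$
The diagonal blocks of $P$ are $2k_p\lambda I$ and $2(k_d-\lambda)I$, so $0<\lambda<k_d$. Every such $\lambda$ can occur, since $\nu=k_p+\lambda(k_d-\lambda)$ makes $P$ diagonal.

Two further assumptions are made in [1]: the set $\{\dot V\ge0\}$ is compact when $\rho=0$, and $\eta$ is globally Lipschitz in time. We use neither.

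## III. Tolerance of adaptive robust feedback linearization

The robust term has the form $w=xz$ with a varying scalar $x\ge0$. Freezing $x$ gives a PD law with transfer function and damping ratio
$$K_x(s)=k_p+\lambda x+(k_d+x)s,\qquad \zeta(x)=\frac{k_d+x}{2\sqrt{k_p+\lambda x}} .$$
The damping ratio is smallest at $x_*=\max\{0,k_d-2k_p/\lambda\}$. With $\zeta_0=\zeta(0)$, the minimum is
$$\zeta_*=\begin{cases}\zeta_0&\text{if }\lambda k_d\le2k_p,\\ \sqrt{\lambda k_d-k_p}\,/\lambda<\zeta_0&\text{otherwise.}\end{cases}$$
Let $c(\zeta)=2/(1+\sqrt{1+8\zeta^2})$ be the positive root of $2\zeta^2c^2+c=1$, and define
$$A(\zeta)=\sqrt{1-c(\zeta)^2},\qquad\alpha_0=A(\zeta_0),\qquad\alpha_*=A(\zeta_*). \tag{6}$$
The function $A$ is increasing, and $A(1)=\sqrt3/2$. Expanding the squares gives
$$|K_x(i\omega)-\omega^2|^2-A(\zeta(x))^2|K_x(i\omega)|^2=\big(\omega^2-c(\zeta(x))(k_p+\lambda x)\big)^2. \tag{7}$$
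Thus $A(\zeta(x))$ is the small-gain margin of the frozen loop. We show that the least of these margins is the exact tolerance, even though $x$ varies with the state.

Let $\varphi(z)=\|z\|^2/(2\epsilon)$ for $\|z\|\le\epsilon$, and $\varphi(z)=\|z\|-\epsilon/2$ otherwise. Then
$$w=\rho\nabla\varphi(z),\qquad 0\le\rho\varphi(z)\le z^Tw,\qquad\varphi(z)\le\|z\|.$$
The analysis rests on the following lemma.

**Lemma 2.** For any $k_p,k_d,\lambda>0$ there are $\theta>0$ and a matrix $X\ge0$ with the following property. Let $\xi=(e,\dot e)$ and $\rho\ge0$ be locally absolutely continuous, let $u$ be given by (1) and (4), and put $W=\xi^TX\xi+2\theta\rho\varphi(z)$. Then, almost everywhere,
$$\dot W\le\|\ddot e+u\|^2-\alpha_*^2\|u\|^2+2\theta\dot\rho\,\varphi(z). \tag{8}$$

*Proof.* Put $c=c(\zeta_*)$, $\kappa_p=k_p+\lambda x_*$ and $\kappa_d=k_d+x_*$. By definition,
$$c^2\kappa_d^2=2(1-c)\kappa_p,\qquad\lambda\kappa_d\le2\kappa_p, \tag{9}$$
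with equality in the second relation if $x_*>0$. Write $u=u_*+y$, where $u_*=\kappa_pe+\kappa_d\dot e$ and $y=w-x_*z$. Let $v=\ddot e+c\kappa_pe$ and
$$W_0=\kappa_d\|\dot e\|^2+2(1-c)\kappa_pe^T\dot e+c^2\kappa_p\kappa_d\|e\|^2 .$$
The first relation in (9) gives $\|\ddot e\|^2+2\ddot e^Tu_*+c^2\|u_*\|^2=\|v\|^2+\dot W_0$. Hence $S=\|\ddot e+u\|^2-\alpha_*^2\|u\|^2$ satisfies
$$S=\dot W_0+\|v\|^2+2y^T(\ddot e+c^2u_*)+c^2\|y\|^2 .$$
Choose
$$\theta=\frac{c(1-c)\kappa_p+c^2\lambda\kappa_d}{c\kappa_p+\lambda^2},\qquad\theta'=c^2\kappa_d-\lambda\theta .$$
Comparing the coefficients of $\ddot e$, $\dot e$ and $e$ shows that $\ddot e+c^2u_*=(1-\theta)v+\theta\dot z+\theta'z$. Therefore
$$S=\dot W_0+2\theta y^T\dot z+2\theta'y^Tz+\Big[\|v\|^2+2(1-\theta)v^Ty+c^2\|y\|^2\Big].$$
By (9), we have $\theta\le1+c$ and
$$\frac{\lambda\theta'}{c\kappa_p}=\theta-(1-c)=\frac{(1-c)\lambda(2\kappa_p-\lambda\kappa_d)}{\kappa_d(c\kappa_p+\lambda^2)}\ge0 .$$
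So $|1-\theta|\le c$, and the bracket is nonnegative. Also $\theta'\ge0$ and $\theta'x_*=0$, which gives $\theta'y^Tz=\theta'w^Tz\ge0$. Finally,
$$2\theta y^T\dot z=\frac{d}{dt}\big(2\theta\rho\varphi(z)-\theta x_*\|z\|^2\big)-2\theta\dot\rho\,\varphi(z).$$
This proves (8) with $\xi^TX\xi=W_0-\theta x_*\|z\|^2$.

To see that $X\ge0$, take $\rho\equiv0$ and $\ddot e=-u$. Then $\xi^TX\xi$ is nonincreasing and tends to zero from every initial state. ∎

**Proposition 3.** Let Assumption 1 hold with $\alpha<\alpha_*$. Then $\xi$ and $\rho$ are bounded along every solution of (1), (4), (5). The state $\xi$ is also bounded for any other locally absolutely continuous gain $\rho\ge0$ with $\dot\rho\le k_\rho$.

*Proof.* Below, $a_j$ and $C_j$ are positive constants. Since $\|\eta\|\le\alpha\|u\|+\bar d$, (8) and (3) give
$$\dot W\le-a_1\|u\|^2+2\theta k_\rho\|z\|+C_1,$$
$$\dot V\le-a_2\|\xi\|^2-2\rho\varphi(z)+C_2(\|u\|^2+1).$$
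In the derivative of $L=W+(a_1/C_2)V$, the terms in $\|u\|^2$ cancel. Moreover, $L$ is bounded above and below by positive multiples of $\|\xi\|^2+\rho\varphi(z)$. Young's inequality then gives $\dot L\le-a_3L+C_3$, so $\xi$ and $\rho\varphi(z)$ are bounded. Under (5) the gain increases only where $\varphi(z)\ge\epsilon/2$, so it is bounded too. ∎

Most of our examples use the *test plant* $\ddot q=\tau$ with $q_d=0$, for which $e=-q$, $B=\widehat M$ and $d=-\widehat n$. We identify the first two coordinates with $\mathbb C$. The model is exact in the other coordinates, which we omit. For $b\in\mathbb C$, the map
$$\Sigma_b:\ v\mapsto b\bar v$$
is a real symmetric matrix with eigenvalues $\pm|b|$.

**Proposition 4.** Let $N\ge2$ and $\alpha_*<\alpha<1$, and fix any $k_\rho,\epsilon,\epsilon_1,\rho(0)$. For the test plant there are a smooth symmetric $\widehat M$ with $\|I-\widehat M\|\le\alpha$, a bounded Lipschitz $\widehat n$, and a solution with $\xi(0)=0$ along which $\|e\|$ and $\rho$ grow linearly to infinity.

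*Proof.* Choose $x>0$ with $A(\zeta(x))<\alpha$. By (7), there is $\omega>0$ such that
$$|K_x(i\omega)-\omega^2|<\alpha|K_x(i\omega)| .$$
We first prescribe the trajectory and then construct the model.

Let $R=k_\rho/(x|\lambda+i\omega|)$. Take a smooth convex function $r$ with $r(0)=\dot r(0)=0<\ddot r(0)$ and $\dot r=R$ for $t\ge1$. Set $e=r(t)\exp(i\omega t)$. Then
$$|z|^2=(\dot r+\lambda r)^2+\omega^2r^2,\qquad V=|z|^2+\nu r^2, \tag{10}$$
and both have positive derivative for $t>0$. Thus $|z|$ crosses $\epsilon$ once, at a time $t_\epsilon$, and (5) gives
$$\rho=\rho(0)+k_\rho\max\{t-t_\epsilon,0\}.$$
As $t\to\infty$ we have $\rho/|z|\to x$, $u/e\to K_x(i\omega)$ and $\ddot e/e\to-\omega^2$. Hence there is $T>\max\{1,t_\epsilon\}$ such that $|\ddot e+u|<\alpha|u|$ for $t\ge T$.

Let $\chi$ increase smoothly from $0$ on $[0,T]$ to $1$ on $[T+1,\infty)$. Since $r$ is strictly increasing, we may define
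$$\widehat M(q)=I-\Sigma_{b(|q|)},\qquad b(r(t))=\chi(t)\,\frac{\ddot e+u}{\bar u},$$
with $b=0$ where $\chi=0$. This matrix is smooth and $|b|\le\alpha$.

The function $f=-\ddot e-\widehat Mu$ is Lipschitz in $t$ and vanishes for $t\ge T+1$. The curve $t\mapsto(q,\dot q)$ is a proper embedding, since $|q|$ increases strictly to infinity and $\dot\xi$ never vanishes. So $f$ is a bounded Lipschitz function on the image of this curve, and it extends to a bounded Lipschitz function $\widehat n(q,\dot q)$. With this model, the prescribed trajectory solves (2). ∎

**Corollary 5.** Let $N\ge2$ and $\lambda k_d>2k_p$, so that $\alpha_*<\alpha_0$, and let $\alpha_*<\alpha<\alpha_0$. With $w\equiv0$, every system satisfying Assumption 1 has bounded error. With the adaptive term (4), (5), one of them has unbounded error.

*Proof.* For the first claim, apply Proposition 3 with $\rho\equiv0$ and a different $Q$ for which $\lambda k_d\le2k_p$. The second claim is Proposition 4. ∎

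In Proposition 4, $\widehat M$ and $\widehat n$ do not derive from a common Lagrangian. Black-box models such as the one used in [1] need not do so either. A threshold below one also exists for a common Lagrangian modeling error, namely the omission of a constant rotor inertia.

**Proposition 6.** Let Assumption 1 hold with $\widehat M=M-JI$ for a constant $J>0$, and with $\widehat n=n$. Apply (1), (4), (5).

(i) If $\alpha<1-(1+2\zeta_*)^{-2}$, then $\xi$ and $\rho$ are bounded.

(ii) If $1-(1+2\zeta_0)^{-2}<\alpha<1$, there is such a system with $N=3$, periodic $M$ and a constant-velocity reference, for which some solution grows exponentially.

When $\lambda k_d\le2k_p$ the two values coincide, and at critical damping they then equal $8/9$.

*Proof.* The matrix $B=I-JM^{-1}$ is symmetric with spectrum in $[1-\alpha,1]$. Hence $\|B-bI\|\le\alpha/2$ for $b=1-\alpha/2$. Put $m=\sqrt{1-\alpha}$, so that $b=(1+m^2)/2$ and $1-(\alpha/2b)^2=(m/b)^2$. By (6),
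$$\frac\alpha2<bA(\sqrt b\,\zeta)\iff2\zeta^2m^2+m>b\iff m>\frac1{1+2\zeta},$$
and the same equivalences hold with all inequalities reversed.

(i) Apply Lemma 2 with $bk_p$, $bk_d$, $b\rho$ and the same $\lambda$. This replaces $u$ by $bu$ and $\zeta_*$ by $\sqrt b\,\zeta_*$. Since $\|\ddot e+bu\|\le(\alpha/2)\|u\|+\bar d$, the proof of Proposition 3 applies.

(ii) By (7) for the gains $bk_p,bk_d$, and by continuity, there is $s=\sigma+i\omega$ with $\sigma,\omega>0$ such that $h=(s^2+bK_0(s))/\overline{K_0(s)}$ satisfies $|h|<\alpha/2$. Define
$$JM(q)^{-1}=\operatorname{diag}\Big(\tfrac\alpha2I+\Sigma_{h\exp(2iq_3)},\ \alpha\Big),\qquad q_d=(0,0,\omega t).$$
Then $d=0$. The error $e_3$ obeys a homogeneous linear equation with locally bounded coefficients, so it stays at zero if it starts there at rest. With $u_0=k_pe+k_d\dot e$, the first two coordinates obey
$$\ddot e=-bu_0+h\exp(2i\omega t)\,\bar u_0-Bw .$$
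For $w=0$, this periodic linear system has the solution $\exp(st)$. Its adjoint therefore has a nonzero solution $p(t)$ of size $O(\exp(-\sigma t))$.

Since $\|w\|\le\rho(0)+k_\rho t$, the total variation of $p(t)^T\xi(t)$ is bounded independently of $\xi(0)$. If $p(0)^T\xi(0)$ is large, then $p(t)^T\xi(t)\ge1$ for all $t$. Hence $\|\xi\|$ grows at least like $\exp(\sigma t)$. ∎

## IV. Residual error

We now describe the limit behavior below the threshold. Define
$$V_\epsilon=\epsilon^2\Big(1+\frac\nu{\lambda^2}\Big),\qquad\gamma=\max_{\omega\ge0}\frac{\sqrt{\omega^2+\lambda^2+\nu}}{|K_0(i\omega)-\omega^2|}.$$
Here $\gamma$ is the $H_\infty$ gain from $\eta$ to $Q^{1/2}\xi$ when $w=0$.

**Proposition 7.** Let Assumption 1 hold with $\alpha<\alpha_*$. Every solution of (1), (4), (5) satisfies one of the following:

(i) $\limsup\|e\|\le\epsilon/\lambda$ and $\limsup V\le V_\epsilon$;

(ii) $\epsilon_1=0$, $\|z\|>\epsilon$ for all large $t$, and $V$ converges to a limit $V_\infty$ with
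$$\sqrt{V_\epsilon}<\sqrt{V_\infty}\le\frac{\gamma\,\bar d}{1-\alpha/\alpha_*}. \tag{11}$$

*Proof.* Let
$$E=\{t:\|z\|>\epsilon,\ \dot V>-\epsilon_1\},\qquad U=\max\{\|z\|,\epsilon\}^2+\nu\|e\|^2 .$$
If $t\notin E$ and $\|z\|>\epsilon$, then $\dot U=\dot V\le0$. If $\|z\|\le\epsilon$ and $U>V_\epsilon$, then $\|e\|>\epsilon/\lambda$, and almost everywhere $\dot U=2\nu e^T(z-\lambda e)<0$. Hence
$$\frac d{dt}\max\{U,V_\epsilon\}\le0\quad\text{for almost all }t\notin E. \tag{12}$$
By Proposition 3, $\dot\xi$ is bounded and $E$ has finite measure. So $\max\{U,V_\epsilon\}$ converges. If the limit is $V_\epsilon$, we have (i).

Otherwise $U\to\epsilon^2+\nu\ell^2$ for some $\ell>\epsilon/\lambda$, and $\limsup\|e\|\le\ell$. Suppose that $\|z(t_j)\|\le\epsilon$ for a sequence $t_j\to\infty$. Then $\|e(t_j)\|\to\ell$, and the derivative of $\|e\|^2$ at $t_j$ is at most $-2\ell(\lambda\ell-\epsilon)+o(1)$. Its second derivative is bounded, so $\liminf\|e(t_j-h)\|>\ell$ for a small fixed $h>0$. This is a contradiction.

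Thus eventually $\|z\|>\epsilon$, $V=U$, and $\dot V\le-\epsilon_1$ outside $E$. Since $V\ge0$, this forces $\epsilon_1=0$ and $\int_0^\infty|\dot V|\,dt<\infty$.

It remains to prove the upper bound. Write
$$[f]=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|f\|^2dt\Big)^{1/2}.$$
Integrating (8) gives $\alpha_*[u]\le[\eta]$. Since $[\eta]\le\alpha[u]+\bar d$, we get $[\eta]\le\bar d/(1-\alpha/\alpha_*)$.

Next, $w=x(t)z$ with $x(t)\ge0$ bounded, so (3) yields
$$\|\eta\|^2-\|\eta-w\|^2=x(t)\big(\dot V+\xi^TP\xi\big)+\|w\|^2\ge-x(t)|\dot V| .$$
Hence $[\eta-w]\le[\eta]$. Finally, $\ddot e+k_d\dot e+k_pe=\eta-w$ is a stable causal system, so Parseval's identity gives $\sqrt{V_\infty}=[Q^{1/2}\xi]\le\gamma[\eta-w]$. ∎

The next result shows that case (ii) occurs, and that the error need not converge.

**Proposition 8.** Let $N\ge2$, $\epsilon_1=0$, $0\le\alpha<\alpha_*$ and $\bar d>0$. Take $x,\omega\ge0$ and
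$$0<R<\frac{\bar d}{|K_x(i\omega)-\omega^2|-\alpha|K_x(i\omega)|}.$$
For the test plant there is a Lipschitz model with $\|I-\widehat M\|\le\alpha$ and $\|\widehat n\|\le\bar d$ that has a solution with
$$\rho\equiv x\max\{R|\lambda+i\omega|,\epsilon\},\qquad e(t)-R\exp(i\omega t)\to0 .$$

*Proof.* The denominator is positive by (7). Let $e=r(t)\exp(i\omega t)$, where $r=R(1+h\exp(-ht))$ and $0<h<\lambda$. Both $r$ and $\dot r+\lambda r$ are positive with negative derivative. By (10), $\dot V<0$ at all times, so (5) keeps $\rho$ at the stated value.

Since $\dot r=-h(r-R)$, we can write
$$u=F(r)\exp(i\omega t),\qquad\ddot e+u=G(r)\exp(i\omega t),$$
with $F$ and $G$ Lipschitz on $[R,R(1+h)]$. As $h\to0$, they converge uniformly to $RK_x(i\omega)$ and $R(K_x(i\omega)-\omega^2)$. For small $h$ they do not vanish, and $0<|G|-\alpha|F|\le\bar d$.

On the annulus $R\le|q|\le R(1+h)$, evaluate $F$ and $G$ at $|q|$ and set
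$$\widehat M=I-\Sigma_b,\qquad b=\alpha\frac{FG}{|FG|}\frac{q^2}{|q|^2},\qquad\widehat n=(|G|-\alpha|F|)\frac G{|G|}\frac q{|q|}.$$
Extend $b$ and $\widehat n$ constantly along rays, with a cutoff near the origin. Along the curve $q/|q|=-\exp(i\omega t)$, so $\Sigma_bu-\widehat n=G\exp(i\omega t)=\ddot e+u$. This is (2). ∎

**Corollary 9.** Let $N\ge2$, $\epsilon_1=0$ and $\gamma^2\bar d^{\,2}>V_\epsilon$. Over all systems satisfying Assumption 1 with $\widehat M=M$ and $\|d\|\le\bar d$, and over all initial conditions,
$$\sup\ \limsup_{t\to\infty}V=\gamma^2\bar d^{\,2}.$$

*Proof.* The upper bound is Proposition 7. For the lower bound, use Proposition 8 with $\alpha=x=0$ and the frequency that attains $\gamma$. There $V\to R^2(\omega^2+\lambda^2+\nu)$. ∎

Taking instead $x=x_*$, and the frequency at which (7) vanishes, allows $R$ to be of order $\bar d/(\alpha_*-\alpha)$. So (11) also has the correct order as $\alpha\to\alpha_*$.

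Proposition 5 of [1] states that either $\xi$ converges to $S_\epsilon=\{\|z\|<\epsilon\}$, or $\dot e\to0$ and $e$ converges. Take $\alpha=x=0$, $\omega>0$ and $R|\lambda+i\omega|>\epsilon$ in Proposition 8, with $\bar d$ large enough. Then $\eta$ is a bounded Lipschitz function of $q$, and all three assumptions of [1] hold. However, $\|z\|$ tends to a value above $\epsilon$ and $\|\dot e\|\to\omega R$, so neither alternative holds. The step that fails is the inference of $\dot\xi\to0$ from $\dot V\to0$.

For small $\epsilon_1>0$, case (i) cannot be strengthened to convergence to $S_\epsilon$ either. Take $N=1$, $M=\widehat M=1$ and $n=0$. Let $z$ be smooth and periodic, and equal to $\epsilon/2$ except for a narrow negative spike. Let $z=-\epsilon$ at its tip $t=0$, and $|z|<\epsilon$ elsewhere in the period. If the spike is narrow enough, the periodic solution of $\dot e=z-\lambda e$ has $e(0)>0$, so $\dot V(0)=2\nu e(0)\dot e(0)<0$.

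Let $\epsilon_1<|\dot V(0)|$, and multiply $e$ by $1+h$ with $h>0$ small. The trajectory then leaves the layer in every period, but only while $\dot V<-\epsilon_1$, so (5) holds with $\rho\equiv0$. To realize it, take $q_d=vt$ with $v>\max|\dot e|$. Then $\dot q>0$, and $\widehat n=-(\ddot e+k_d\dot e+k_pe)$ is a smooth periodic function of $q$.

## V. Faster updating laws

We now ask how fast the gain must be able to grow in order to tolerate $\alpha>\alpha_0$. For $\alpha_0<\alpha\le1$ and $\sigma\ge0$, put
$$\beta=1-\alpha^2,\qquad\mu=2\sigma+\beta k_d,\qquad m_1=k_p-\tfrac12k_d\mu,\qquad m_2=\sqrt{\beta k_p^2+2\sigma k_p\mu}.$$
For $\operatorname{Re}s=\sigma$, direct expansion gives
$$|s^2+K_0(s)|^2-\alpha^2|K_0(s)|^2=|s|^4-2m_1|s|^2+m_2^2. \tag{13}$$
The difference $m_2-m_1$ increases strictly to infinity with $\sigma$. It is negative at $\sigma=0$, because $\alpha>\alpha_0$. Let $\sigma_*(\alpha)>0$ be its zero, which depends continuously on $\alpha$. Solving $m_1=m_2$ gives
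$$\sigma_*(1)=\frac{k_p}{k_d+2\sqrt{k_p}},\qquad\text{and}\qquad\sigma_*(\alpha)=\sqrt{k_p}\,\Big(\alpha^2-\frac34\Big)\ \text{ if }k_d=2\sqrt{k_p}.$$

The following lower bound holds for any robust term, whatever its direction, Lyapunov matrix or trigger.

**Proposition 10.** Let $N\ge2$ and $\alpha_0<\alpha<1$. For the test plant with $\widehat n=0$, there is a smooth symmetric $\widehat M$ with $\|I-\widehat M\|\le\alpha$ and the following property. For every $C>0$ and $0<\sigma<\sigma_*(\alpha)$, there is a nonempty open set of initial states from which $\|e(t)\|\ge\exp(\sigma t)$ for every measurable $w$ with $\|w(t)\|\le C\exp(\sigma t)$.

*Proof.* At $\sigma_*=\sigma_*(\alpha)$ we have $k_p\ge m_1=m_2\ge2\sigma_*\sqrt{k_p}$, and hence $m_1\ge4\sigma_*^2$. So there is $s$ with $\operatorname{Re}s=\sigma_*$ and $|s|^2=m_1$. By (13), the number $b_0=(s^2+K_0(s))/\overline{K_0(s)}$ has modulus $\alpha$.

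Take $\widehat M=I-\Sigma_b$, where $b=b_0q^2/|q|^2$ for $|q|\ge1$, with a smooth cutoff inside. While $|e|\ge1$, the ratio $p=\dot e/e$ satisfies
$$\dot p=-p^2-K_0(p)+b_0\overline{K_0(p)}-(\widehat Mw)/e .$$
For $y=p-s$, this reads
$$\dot y=-(2s+k_d)y+k_db_0\bar y-y^2-(\widehat Mw)/e .$$
Therefore
$$\frac d{dt}|y|\le-2\sigma_*|y|+|y|^2+\frac{2|w|}{|e|}.$$
Let $h=\sigma_*-\sigma$, and start with $|y(0)|<h$ and $|e(0)|>\max\{1,2C/(\sigma_*h)\}$. As long as $|y|\le h$, we have $\operatorname{Re}p\ge\sigma$, so $|e(t)|\ge|e(0)|\exp(\sigma t)$.

At $|y|=h$, the bound on the derivative is then at most $-\sigma_*h+2C/|e(0)|<0$, and it remains negative for $|y|$ near $h$. So $|y|$ never reaches $h$. ∎

In particular, no choice of $Q$, isotropic or not, lets (5) tolerate any $\alpha>\alpha_0$. Laws whose rate grows with the size of the error, such as [4]–[7], escape this bound because their envelope depends on the initial state.

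To match the lower bound, we keep the trigger and let the gain grow multiplicatively:
$$\dot\rho=\begin{cases}k_\rho+\sigma\rho&\text{if }\dot V\ge-\epsilon_1\text{ and }\|z\|\ge\epsilon,\\0&\text{otherwise.}\end{cases} \tag{14}$$

**Proposition 11.** Let $\alpha_0<\bar\alpha\le1$ and $\sigma>\sigma_*(\bar\alpha)$. There is an isotropic $Q$, depending only on $k_p,k_d,\bar\alpha,\sigma$, with the following property. If Assumption 1 holds with $\alpha\le\bar\alpha$, then $\xi$ and $\rho$ are bounded along every solution of (1), (4), (14). If moreover $\epsilon_1>0$, then case (i) of Proposition 7 holds.

*Proof.* Choose $\sigma_1\in(\sigma_*(\bar\alpha),\sigma)$ close enough to $\sigma_*(\bar\alpha)$ that $0<m_1<m_2$, where $\beta,\mu,m_1,m_2$ are now evaluated at $(\bar\alpha,\sigma_1)$. Take
$$Q=\begin{bmatrix}k_p\mu&k_d\mu/2\\k_d\mu/2&k_d+2\sigma_1\end{bmatrix}\otimes I .$$
Then
$$P=k_d\begin{bmatrix}k_p\mu&\bar\alpha^2k_p+k_d\mu/2\\\bar\alpha^2k_p+k_d\mu/2&2\bar\alpha^2k_d+\mu\end{bmatrix}\otimes I .$$
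The last $2\times2$ matrix has determinant $m_2^2-m_1^2+\bar\alpha^2\beta k_p^2>0$. So $P>0$, and therefore $Q>0$.

Let $u_0=k_pe+k_d\dot e$. We have
$$-2z^TBu_0\le\|z-u_0\|^2-\beta\|u_0\|^2,\qquad z-u_0=-m_1e+2\sigma_1\dot e .$$
Comparing coefficients also gives
$$2k_p\mu\,e^T\dot e+k_d\mu\|\dot e\|^2+\|z-u_0\|^2-\beta\|u_0\|^2=2\sigma_1V-(m_2^2-m_1^2)\|e\|^2 .$$
Now $\dot V=2k_p\mu\,e^T\dot e+k_d\mu\|\dot e\|^2+2z^T(d-Bu_0-Bw)$ and $z^TBw\ge0$. It follows that
$$\dot V\le2\sigma_1V+2\bar d\,\|z\| .$$
This inequality is unchanged when $Q$ is normalized as in Section II, after which $\|z\|\le\sqrt V$.

Take $E$ and $U$ as in the proof of Proposition 7, and note that the derivation of (12) does not use the updating law. Let $T(t)$ be the measure of $E\cap[0,t]$, and let $Y=\sqrt{\max\{U,V_\epsilon\}}+\bar d/\sigma_1$. Almost everywhere, $\dot Y\le\sigma_1Y$ on $E$ and $\dot Y\le0$ outside $E$. Together with (14), this gives
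$$Y(t)\le Y(0)\exp(\sigma_1T(t)),\qquad\rho(t)\ge\frac{k_\rho}\sigma\big(\exp(\sigma T(t))-1\big).$$
On the other hand, whenever $\|z\|\ge\epsilon$ and $\dot V\ge-\epsilon_1$, equation (3) implies
$$(1-\alpha)\rho\le\|u_0\|+\bar d+\frac{\epsilon_1}{2\epsilon}\le C_4Y \tag{15}$$
for a constant $C_4$. Since $\sigma>\sigma_1$, these three inequalities bound $T$ on $E$. Hence $E$ has finite measure and $Y$ is bounded. Then (15) bounds $\rho$.

The proof of Proposition 7, apart from the upper bound in (11), uses only these facts. It gives the last claim. ∎

**Corollary 12.** For $N\ge2$, the infimum of the rates $\sigma$ for which (14), with some $Q$, keeps the error bounded for every system satisfying Assumption 1 is $k_p/(k_d+2\sqrt{k_p})$.

*Proof.* For the upper bound, use Proposition 11 with $\bar\alpha=1$. For the lower bound, note that (14) gives $\|w\|\le C\exp(\sigma't)$ for every $\sigma'>\sigma$, with $C$ independent of $\xi(0)$. Then use Proposition 10 with $\alpha$ close to $1$. ∎

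## VI. Numerical results

The table evaluates the closed-form expressions above. The first two rows use the gains of [1], which does not report its choice of $Q$.

| $k_p$ | $k_d$ | $\lambda$ | $\alpha_0$ (no robust term) | $\alpha_*$ (law (5)) | $\sigma_*(1)$ |
|---|---|---|---|---|---|
| 100 | 20 | $20/101$ ($P=I$) | 0.866 | 0.866 | 2.5 |
| 100 | 20 | 19 | 0.866 | 0.840 | 2.5 |
| 1 | 10 | 5 ($P=I$) | 0.991 | 0.919 | 0.083 |

The first row shows what is gained by removing the compactness assumption of [1]. For $P=I$, $B=(1-\alpha)I$, $d=0$ and $\rho=0$, the quadratic form $\dot V$ has largest eigenvalue approximately $3.63\alpha-1$. That assumption therefore fails already at $\alpha=0.28$, whereas Propositions 3 and 7 apply up to $0.866$. The third row shows that the destabilization in Corollary 5 can occur with the standard choice $P=I$.

## VII. Conclusions

For scalar PD gains, an isotropic Lyapunov matrix and at least two joints, we determined the inertia mismatch tolerated by Lyapunov-triggered adaptation at a constant rate. It equals the small-gain margin of the least damped PD law that the robust term can produce. We also replaced the convergence statement of [1] by a corrected alternative, and found the growth rate of the gain at which the whole range $\alpha<1$ is recovered.

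As in [1], the mismatch $\widehat n-n$ is assumed bounded, which excludes Coriolis errors that grow with the velocity. We have not decided the boundary cases $\alpha=\alpha_*$ and $\sigma=\sigma_*$. The exact tolerance for a single joint, and for a given non-isotropic $Q$, also remains open.

## References

[1] M. Abdelwahab, G. Giacomuzzo, A. Dalla Libera and R. Carli, "Adaptive robust controller for handling unknown uncertainty of robotic manipulators," arXiv:2406.14338, 2024. Statement numbers refer to this version.

[2] B. Siciliano, L. Sciavicco, L. Villani and G. Oriolo, *Robotics: Modelling, Planning and Control*, Springer, 2009, Sec. 8.5.3.

[3] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Automatic Control*, vol. 26, 1981.

[4] M. Corless and G. Leitmann, "Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds," *J. Optimization Theory and Applications*, vol. 41, 1983.

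[5] F. Plestan, Y. Shtessel, V. Brégeault and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, 2010.

[6] S. Roy, S. Basu Roy and I. N. Kar, "Theory and application on adaptive-robust control of Euler-Lagrange systems with linearly parametrizable uncertainty bound," arXiv:1708.01442, 2017.

[7] I. Karafyllis and M. Krstic, "DADS under unknown input coefficients," arXiv:2510.04117, 2025.

[8] G. Giacomuzzo, M. Abdelwahab, M. Calì, A. Dalla Libera and R. Carli, "A robust controller based on Gaussian processes for robotic manipulators with unknown uncertainty," arXiv:2507.11170, 2025.

[9] M. W. Spong and M. Vidyasagar, "Robust linear compensator design for nonlinear robotic control," *IEEE J. Robotics and Automation*, vol. 3, 1987.

[10] D. Hinrichsen and A. J. Pritchard, "Stability radius for structured perturbations and the algebraic Riccati equation," *Systems & Control Letters*, vol. 8, 1986.

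[11] P. P. Khargonekar, I. R. Petersen and K. Zhou, "Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Automatic Control*, vol. 35, 1990.

[12] A. Packard and J. Doyle, "Quadratic stability with real and complex perturbations," *IEEE Trans. Automatic Control*, vol. 35, 1990.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002, Sec. 7.1.
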